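# The joint Jensen-Shannon divergence retained by marginal screening of conditionally independent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jensen-Shannon (JS) screening ranks covariates one at a time by the divergence between their two class-conditional distributions, but the selected covariates are then used together. We ask how much joint divergence this can lose, and we determine the worst case when the covariates are independent given the binary response. We first prove sharp upper and lower bounds on the JS divergence between two product distributions in terms of one additive index of the marginal divergences. The bounds hold for any number of factors, on arbitrary spaces and without symmetry. The upper bound is attained by Z-channels, and the lower bound is approached in a Gaussian limit. It follows that the $d$ covariates with the largest population scores retain at least a fraction $\rho$ of the joint divergence of the best $d$ covariates. The optimal constant $\rho$ is given by a one-dimensional formula and is numerically about $0.85$. When each score is divided by the logarithm of the number of categories, we find the optimal constant, about $0.596$, against all subsets whose contingency table is no larger than the selected one. For categorical covariates, we also give a finite-sample version of the first guarantee that needs no minimum signal condition.

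**Keywords:** feature screening; Jensen-Shannon divergence; conditional independence; information combining; best subset

**Mathematics Subject Classification:** 62H30, 62B10, 94A17

## 1. Introduction

When covariates far outnumber observations, a search over subsets is rarely feasible. The usual remedy, introduced by Fan and Lv [1], is to score each covariate separately and keep those with the highest scores. For a categorical response, Mai and Zou [2] used the Kolmogorov-Smirnov statistic, Huang et al. [3] used Pearson's chi-square statistic, and Ni and Fang [4] used the information gain. For a binary response, Jiang and Deng [5] proposed JS-SIS, whose score is the Jensen-Shannon divergence [6] between the two class-conditional distributions. Their adjusted method, AJS-SIS, divides this score by the logarithm of the number of categories.

Jiang and Deng interpret the score as the contribution of a covariate to classification. A classifier, however, uses the selected covariates jointly, and JS divergences do not add. This raises a question: *what fraction of the best attainable joint JS divergence do JS-SIS and AJS-SIS keep?* Without a restriction on dependence there is no useful answer, since the selected covariates could all be copies of one another. We therefore study covariates that are independent given the response.

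From the perspective of subset selection, Cover [7] showed that even for such covariates the two individually best need not form the best pair. Krause and Guestrin [8] showed that the joint information is submodular under conditional independence. Forward selection, which evaluates joint information at every step, therefore attains at least $1-\exp(-1)\approx0.632$ of the optimum.

From the perspective of information theory, the question is one of information combining. The characterization of Cruz et al. [9] shows that the joint JS divergence is not a function of the marginal ones. Land et al. [10] and Sutskover et al. [11] found its extremes for symmetric channels, but class-conditional distributions are seldom symmetric. For two asymmetric channels, Dikshtein et al. [12] conjectured that the extremes are Z-channels, in opposite orientation for the minimum and in the same orientation for the maximum. Pichler [13] recently proved both conjectures for two channels with binary outputs. These results do not iterate, because the product of two binary channels is no longer binary, and because two opposite Z-channels do not combine into a Z-channel. For repeated uses of a single channel, Erez et al. [14] gave a lower bound involving a strong data processing coefficient, and Richter et al. [15] bounded the error probability in terms of the JS divergence.

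The contributions of this paper, all under conditional independence, are as follows:

(1) We prove that equally oriented Z-channels maximize the joint JS divergence at given marginal divergences, for any number of covariates on arbitrary spaces. This extends the second result of [13] beyond two binary outputs, with a different proof.

(2) We prove a sharp lower bound whose extremal case is a Gaussian location shift, again for any number of covariates on arbitrary spaces. The first result of [13] is one ingredient of the proof.

(3) We deduce the exact worst-case retention of JS-SIS and of AJS-SIS, and a finite-sample guarantee for JS-SIS with categorical covariates. The constant for JS-SIS, about $0.85$, exceeds the guarantee quoted above for forward selection, although JS-SIS evaluates no joint distribution.

Section 2 describes the screening methods, Section 3 states the results, Section 4 gives numerical values, and Section 5 concludes. The proofs are in the Appendix.

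## 2. Feature screening method

### 2.1. Basic notation

Let $Y\in\{1,2\}$ be the response, with both classes of positive probability. The covariates $X_1,\dots,X_p$ take values in arbitrary measurable spaces. For $S\subseteq\{1,\dots,p\}$, let $G_S$ and $Q_S$ be the distributions of $X_S=(X_j)_{j\in S}$ given $Y=1$ and given $Y=2$. Logarithms are natural, and
$$\ell=\log2,\qquad c=\ell/2,\qquad \alpha=1-\ell .$$

### 2.2. Marginal and joint JS divergence

For distributions $G,Q$ with average $M=(G+Q)/2$,
$$\mathrm{JS}(G,Q)=\tfrac12D_{\rm KL}(G\,\|\,M)+\tfrac12D_{\rm KL}(Q\,\|\,M)=\ell-\int h\Big(\frac{dG}{dM},\frac{dQ}{dM}\Big)dM, \tag{2.1}$$
where
$$h(a,b)=\tfrac12\{(a+b)\log(a+b)-a\log a-b\log b\}.$$
The function $h$ is symmetric and homogeneous of degree one, and $h(a,0)=0$. Define
$$e(S)=\mathrm{JS}(G_S,Q_S),\qquad e_j=e(\{j\}),\qquad e_d^*=\max_{|S|\le d}e(S)\quad(1\le d\le p).$$

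These quantities do not depend on the class proportions. When the classes are weighted equally, $e(S)$ is the mutual information $I(Y;X_S)$. Thus $\ell-e(S)$ is the smallest class-balanced logarithmic loss of a classifier based on $X_S$.

### 2.3. JS-SIS and AJS-SIS

At the population level, JS-SIS selects a set $S_d$ of $d$ indices with the largest $e_j$. If $X_j$ has $L_j\ge2$ categories, AJS-SIS selects a set $A_d$ of $d$ indices with the largest $w_j=e_j/\log L_j$. Ties are broken arbitrarily. Substituting the empirical class-conditional distributions gives the estimated scores $\hat e_j$ and the set $\hat S_d$.

### 2.4. Two reference curves

A binary covariate is *one-sided* with parameter $x\in[0,\infty]$ if
$$\Pr(X_j=1\mid Y=1)=1-\exp(-x),\qquad \Pr(X_j=1\mid Y=2)=0 .$$
This is a Z-channel. Its score is
$$Z(x)=\ell-h(\exp(-x),1),\qquad\text{with}\quad Z'(x)=\tfrac12\exp(-x)\log(1+\exp x). \tag{2.2}$$
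Hence $Z$ is an increasing concave bijection from $[0,\infty]$ to $[0,\ell]$, and $Z'(0)=c$. For arbitrary covariates we define the additive index
$$\zeta_j=Z^{-1}(e_j),\qquad \zeta(S)=\sum_{j\in S}\zeta_j .$$
By concavity, $c\zeta_j\ge e_j$.

The second curve is the score of a Gaussian covariate. With $N$ standard normal, let
$$\Gamma(s)=\mathrm{JS}\big(\mathcal N(\sqrt{2s},1),\mathcal N(-\sqrt{2s},1)\big)=\ell-E\log\{1+\exp(-4s-\sqrt{8s}\,N)\}. \tag{2.3}$$
By Lemma 3, $\Gamma$ is increasing and concave, with $\Gamma(0)=0$, $\Gamma'(0)=1$ and $\Gamma(\infty)=\ell$.

A binary covariate is *symmetric* if it equals $Y$ with the same probability in both classes.

## 3. Theoretical properties

We use the following conditions.

(C1) *The covariates are mutually independent given $Y$.*

(C2) *Each $X_j$ is categorical with $L_j$ categories, where $2\le L_j<\infty$. We write $L=\max_jL_j$.*

(C3) *The sample consists of $n_r\ge1$ independent observations from class $r$, for $r=1,2$.*

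Condition (C1) is the structural assumption, and it does not restrict the individual distributions. Condition (C2) is used only for AJS-SIS and for estimation. It covers continuous covariates cut at fixed points, in which case all divergences refer to the sliced covariates. Condition (C3) is used only for estimation, and for a random sample it holds conditionally on the labels.

### 3.1. Bounds on the joint divergence

**Theorem 3.1.** *Under (C1), every set $S$ satisfies*
$$e(S)\le Z(\zeta(S)).$$
*For any prescribed scores, equality holds when all covariates in $S$ are one-sided.*

**Theorem 3.2.** *Under (C1), every set $S$ satisfies*
$$e(S)\ge\Gamma(c\,\zeta(S))\ge\Gamma\Big(\sum_{j\in S}e_j\Big).$$
*For each $x\in(0,\infty)$, the infimum of $e(S)$ over models of all sizes that satisfy (C1) and $\zeta(S)=x$ is $\Gamma(cx)$. It is approached by many weak symmetric binary covariates.*

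The comparison with the Hellinger distance used in [15] leads to $e(S)\ge\ell\{1-\exp(-s)\}$, where $s=\sum_{j\in S}e_j$. By Lemma 3, $\Gamma(s)$ is strictly larger for every $s>0$.

One concern in [5] is that an unimportant covariate may score highly through its dependence on important ones. Theorem 3.1 gives the exact limit of this effect.

**Corollary 3.3.** *Suppose that the covariates in a set $D$ are independent given $Y$, and that a further covariate $X_k$ is independent of $Y$ given $X_D$. Then $e_k\le Z(\zeta(D))$. Equality holds if the covariates in $D$ are one-sided and $X_k=\max_{j\in D}X_j$.*

### 3.2. Retention property

Define
$$\rho=\inf_{0<x<\infty}\frac{\Gamma(cx)}{Z(x)},\qquad \rho_A=\frac{\Gamma(\ell)}{\ell}. \tag{3.1}$$
The ratio defining $\rho$ is continuous and positive, and it tends to $1$ at both ends. Hence $0<\rho\le1$.

**Theorem 3.4.** *Under (C1), for all $1\le d\le p$,*
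$$e(S_d)\ \ge\ \Gamma\big(cZ^{-1}(e_d^*)\big)\ \ge\ \rho\,e_d^* .$$
*For each $v\in(0,\ell)$ there are models with $p=2d$ binary covariates satisfying (C1) such that $e_d^*\to v$ and $e(S_d)\to\Gamma(cZ^{-1}(v))$ as $d\to\infty$. In particular, $\rho$ cannot be replaced by a larger constant.*

Theorem 3.4 gives the worst-case performance of JS-SIS at every level of the optimum. In the worst case, many weak symmetric covariates narrowly outrank equally many one-sided ones.

AJS-SIS has no such guarantee against subsets of equal cardinality. Indeed, a weak binary covariate can outrank a perfect predictor that has sufficiently many categories. It does have a guarantee when the budget is the number of cells in the joint contingency table.

**Theorem 3.5.** *Under (C1) and (C2), if $\prod_{j\in S}L_j\le\prod_{j\in A_d}L_j$, then*
$$e(A_d)\ \ge\ \Gamma(e(S))\ \ge\ \rho_A\,e(S).$$
*No constant larger than $\rho_A$ is valid for all $d$ and all numbers of categories.*

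### 3.3. Retention with estimated scores

**Theorem 3.6.** *Assume (C1)–(C3). For $0<\eta<1$, put*
$$\varepsilon=\sum_{r=1}^2\sqrt{\frac{L\log(n_r+1)+\log(2p/\eta)}{2n_r}} .$$
*With probability at least $1-\eta$, simultaneously for all $1\le d\le p$,*
$$\sqrt{e(\hat S_d)}\ \ge\ \sqrt\rho\,\Big(\sqrt{e_d^*}-2\varepsilon\sqrt d\Big).$$

With $n=n_1+n_2$, it follows that $e(\hat S_d)\ge\rho e_d^*-o_P(1)$ whenever $d(L\log n+\log p)=o(\min(n_1,n_2))$. No sparsity, minimum signal strength or lower bound on cell probabilities is needed.

The proofs of all these results are given in the Appendix.

## 4. Numerical illustration

Table 1 compares the two bounds. Their ratio is smallest near $c\zeta(S)=0.75$, and
$$\rho\approx0.8498,\qquad\rho_A\approx0.596 .$$
These decimals are numerical evaluations of (3.1), not certified enclosures. No proof uses them.

**Table 1.** Bounds on $e(S)$ in terms of $s=c\,\zeta(S)$.

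| $s$ | 0.125 | 0.5 | 0.72 | 1 | 2 |
|---|---|---|---|---|---|
| Lower bound $\Gamma(s)$ | 0.1114 | 0.3368 | 0.4221 | 0.5001 | 0.6327 |
| Upper bound $Z(s/c)$ | 0.1185 | 0.3916 | 0.4967 | 0.5839 | 0.6826 |
| Ratio | 0.940 | 0.860 | 0.850 | 0.856 | 0.927 |

Small models already come close to the worst case. Eight symmetric covariates, each equal to $Y$ with probability $0.7$, have individual score $0.0823$ and joint divergence $0.417$. Eight one-sided covariates with the same score have joint divergence $0.481$. The ratio is $0.867$.

## 5. Conclusions

For conditionally independent covariates, the index $\zeta(S)$ determines the joint JS divergence up to the factor $\rho\approx0.85$. JS-SIS maximizes this index, and $\rho$ is its exact worst-case retention. The logarithmic adjustment in AJS-SIS corresponds to a budget on table size, under which the exact constant is $\rho_A\approx0.596$.

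The results concern the equally weighted divergence. They apply to the information gain when the classes are balanced, but we make no claim about the information gain for unbalanced classes or for more than two classes. We also leave open whether another marginal score has a retention constant larger than $\rho$.

## References

1. J. Q. Fan, J. C. Lv, Sure independence screening for ultrahigh dimensional feature space, *J. R. Statist. Soc. B*, **70** (2008), 849–911.
2. Q. Mai, H. Zou, The Kolmogorov filter for variable screening in high-dimensional binary classification, *Biometrika*, **100** (2013), 229–234.
3. D. Y. Huang, R. Z. Li, H. S. Wang, Feature screening for ultrahigh dimensional categorical data with applications, *J. Bus. Econ. Stat.*, **32** (2014), 237–244.
4. L. Ni, F. Fang, Entropy-based model-free feature screening for ultrahigh-dimensional multiclass classification, *J. Nonparametr. Stat.*, **28** (2016), 515–530.
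5. Q. Q. Jiang, G. M. Deng, Ultra-high-dimensional feature screening of binary categorical response data based on Jensen-Shannon divergence, *AIMS Math.*, **9** (2024), 2874–2907.
6. J. Lin, Divergence measures based on the Shannon entropy, *IEEE Trans. Inform. Theory*, **37** (1991), 145–151.
7. T. M. Cover, The best two independent measurements are not the two best, *IEEE Trans. Syst. Man Cybern.*, **4** (1974), 116–117.
8. A. Krause, C. Guestrin, Near-optimal nonmyopic value of information in graphical models, *Proc. 21st Conference on Uncertainty in Artificial Intelligence*, 2005, 324–331.
9. R. Cruz, F. P. Calmon, Q. Yu, A complete characterization of tensorizable $f$-divergences, 2026, arXiv:2608.28556.
10. I. Land, S. Huettinger, P. A. Hoeher, J. B. Huber, Bounds on information combining, *IEEE Trans. Inform. Theory*, **51** (2005), 612–619.
11. I. Sutskover, S. Shamai, J. Ziv, Extremes of information combining, *IEEE Trans. Inform. Theory*, **51** (2005), 1313–1325.
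12. M. Dikshtein, O. Ordentlich, S. Shamai, The double-sided information bottleneck function, *Entropy*, **24** (2022), 1321.
13. G. Pichler, Three conjectures on binary channels for the doubly symmetric binary source, 2026, arXiv:2609.27991.
14. U. Erez, O. Ordentlich, S. Shamai, Lower bounds on mutual information for linear codes transmitted over binary input channels, and for information combining, 2024, arXiv:2401.14710.
15. O. Richter, A. Ben-Ari, T. Talpir, E. Schneidman, Sample complexity bounds for the Jensen-Shannon divergence, 2026, arXiv:2607.06270.
16. H. S. Witsenhausen, A. D. Wyner, A conditional entropy bound for a pair of discrete random variables, *IEEE Trans. Inform. Theory*, **21** (1975), 493–501.
17. B. Fuglede, F. Topsøe, Jensen-Shannon divergence and Hilbert space embedding, *Proc. IEEE International Symposium on Information Theory*, 2004, 31.
18. K. Ball, Cube slicing in $\mathbb R^n$, *Proc. Amer. Math. Soc.*, **97** (1986), 465–473.
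19. I. Karatzas, S. E. Shreve, *Brownian motion and stochastic calculus*, 2 Eds., Springer, 1991.
20. S. Karlin, A. Novikoff, Generalized convex inequalities, *Pacific J. Math.*, **13** (1963), 1251–1279.
21. T. M. Cover, J. A. Thomas, *Elements of information theory*, 2 Eds., Wiley, 2006.
22. D. M. Endres, J. E. Schindelin, A new metric for probability distributions, *IEEE Trans. Inform. Theory*, **49** (2003), 1858–1860.

## Appendix

Since $e(S)$ does not involve the class proportions, we take $Y$ uniform in all population arguments. For a pair $(G,Q)$, let $T=dG/dM-1\in[-1,1]$, regarded as a random variable under $M$. Put
$$g(t)=(1+t)\log(1+t),\qquad f(t)=\tfrac12\{g(t)+g(-t)\}.$$
Then $ET=0$, $\mathrm{JS}(G,Q)=Ef(T)$ and $f''(t)=1/(1-t^2)$. Conversely, every centered law $\nu$ on $[-1,1]$ arises in this way, from $G=(1+t)\nu$ and $Q=(1-t)\nu$.

Under (C1), the law of $(X_1,X_2)$ has density $1+T_1T_2$ with respect to the product of its marginals. Hence, with $T_1,T_2$ independent,
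$$e(\{1,2\})=e_1+e_2-I(X_1;X_2)=e_1+e_2-Eg(T_1T_2). \tag{1}$$

Two lemmas are needed for Theorem 3.1. The first uses the supporting-hyperplane method of [16], which also appears in [12, 13].

**Lemma 1.** *Fix the law of $T_2$ and a number $0<e_1<\ell$. Consider $Eg(T_1T_2)$ as a function of the law of $T_1$ on $[-1,1]$, subject to $ET_1=0$ and $Ef(T_1)=e_1$.*

*(a) Its minimum is attained by a law supported on $\{-1,t,1\}$ for some $t\in(-1,1)$.*

*(b) Its maximum is attained by a law with two atoms.*

**Proof of Lemma 1:** The function $F(t)=Eg(tT_2)$ is continuous on $[-1,1]$ and analytic on $(-1,1)$. Both extrema exist by weak compactness. Let
$$k(t)=(1-t^2)F''(t)=E\Big[T_2^2\,\frac{1-t^2}{1+tT_2}\Big].$$
This function is concave on $(-1,1)$, because for $|s|\le1$,
$$\frac{\partial^2}{\partial t^2}\,\frac{1-t^2}{1+ts}=-\frac{2(1-s^2)}{(1+ts)^3}\le0 .$$

The point $(0,e_1)$ is interior to the convex hull of the graph of $f$. As functions of the two constrained moments, the minimum is convex and the maximum is concave, so each has a supporting affine function at this point. In each case we obtain constants $a,b,\lambda$ such that
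$$\Delta(t)=F(t)-a-bt-\lambda f(t)$$
vanishes on the support of an optimal law. Moreover, $\Delta\ge0$ on $[-1,1]$ in case (a), $\Delta\le0$ in case (b), and $\Delta''=(k-\lambda)/(1-t^2)$.

If $\Delta\equiv0$, every feasible law is optimal, and the law of a one-sided covariate has both required forms. Otherwise, by analyticity, $\Delta$ vanishes on no interval.

(a) Suppose that $\Delta$ has two zeros $t_1<t_2$ in $(-1,1)$. They are minima, so $k\ge\lambda$ at both, and by concavity $k\ge\lambda$ between them. Then $\Delta$ is convex and nonnegative on $[t_1,t_2]$ and zero at the ends. It therefore vanishes on this interval, a contradiction.

(b) Suppose that $\Delta$ has three zeros $t_1<t_2<t_3$. It cannot be concave on $[t_1,t_2]$ or on $[t_2,t_3]$, since it would then vanish there. So $k>\lambda$ somewhere inside each interval, and concavity gives $k(t_2)>\lambda$. This is impossible at the interior maximum $t_2$. Finally, a single atom is excluded by $e_1>0$. ∎

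**Lemma 2.** *Let $a,b,q\in(0,1]$ satisfy $h(a,b)=h(q,1)$. If $0<u\le v$, then $h(ua,vb)\ge h(uq,v)$.*

**Proof of Lemma 2:** By homogeneity, take $v=1$. We have $2\partial_ah=\log(1+b/a)$ and $2\partial_bh=\log(1+a/b)$. For $t\in[b,1]$, define $a(t)\in(0,a]$ by $h(a(t),t)=h(a,b)$, so that $a(b)=a$ and $a(1)=q$. With $r=a(t)/t$, implicit differentiation gives $a'(t)=-\log(1+r)/\log(1+1/r)$. Therefore
$$2\frac{d}{dt}h(ua(t),t)=ur\log\Big(1+\frac1{ur}\Big)\{H(ur)-H(r)\},\qquad H(r)=\frac{\log(1+r)}{r\log(1+1/r)} .$$
Since $\log(1+z)<z$ for $z>0$,
$$r(1+r)(\log H)'(r)=\frac r{\log(1+r)}+\frac1{\log(1+1/r)}-(1+r)>0 .$$
Thus $H$ is increasing, and $h(ua(t),t)$ is nonincreasing on $[b,1]$. ∎

**Proof of Theorem 3.1:** First let $S=\{1,2\}$. The claim is immediate if a score equals $0$ or $\ell$. Otherwise, apply Lemma 1(a) to each covariate in turn. This preserves the scores and, by (1), does not decrease $e(S)$.

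After these replacements, covariate $i$ has exactly one category that is possible in both classes. Let $a_i,b_i\in(0,1]$ be its two class-conditional probabilities, and let $q_i=\exp(-\zeta_i)$. By (2.1),
$$h(a_i,b_i)=h(q_i,1),\qquad e(S)=\ell-h(a_1a_2,b_1b_2).$$
Exchanging the classes if necessary, assume $a_2\le b_2$. Apply Lemma 2 first with $(u,v)=(a_2,b_2)$ and then with $(u,v)=(q_1,1)$ to obtain
$$h(a_1a_2,b_1b_2)\ge h(q_1a_2,b_2)\ge h(q_1q_2,1).$$
Hence $e(S)\le Z(\zeta_1+\zeta_2)$.

The spaces were arbitrary, so a block of covariates may be treated as a single covariate. Induction gives the bound for every $S$. For one-sided covariates, the only outcome possible in both classes is the zero vector, with probabilities $\exp(-\zeta(S))$ and $1$. This gives equality. ∎

**Proof of Corollary 3.3:** Data processing gives $e_k\le e(D)$, and Theorem 3.1 bounds $e(D)$. The maximum of the one-sided covariates in $D$ is one-sided with parameter $\zeta(D)$. ∎

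Five further lemmas are needed for Theorem 3.2. We write the divergence as a Fourier integral and apply Hölder's inequality, following the pattern of Ball's proof of the cube slicing theorem [18]. The Hellinger transform of $(G,Q)$ is
$$\varphi(y)=\int(dG)^{(1+iy)/2}(dQ)^{(1-iy)/2}=E\big[\sqrt{1-T^2}\,\exp(iy\operatorname{artanh}T)\big],\qquad y\in\mathbb R,$$
where the integrand is zero when $|T|=1$. It is multiplicative over products. Write $\beta=\varphi(0)$. If $\beta>0$, then $\varphi/\beta$ is a characteristic function.

Lemma 3 is the known spectral representation of the JS divergence (see [17]). We include a proof to fix the normalization.

**Lemma 3.** *The function $\kappa(y)=\{2\ell(1+y^2)\cosh(\pi y/2)\}^{-1}$ is a probability density on $\mathbb R$. If $W$ has this density, then $E(1+W^2)=1/\ell$, and*
$$\mathrm{JS}(G,Q)=\ell\{1-E\varphi(W)\},\qquad \Gamma(s)=\ell\{1-E\exp(-s(1+W^2))\}. \tag{2}$$

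**Proof of Lemma 3:** The function
$$K(u)=h(\exp u,\exp(-u))=\cosh u\,\log(2\cosh u)-u\sinh u$$
is a bounded solution of $K-K''=1/\cosh u$. So is $\ell\int\cos(uy)\kappa(y)\,dy$, by the classical identity
$$\int\frac{\cos(uy)}{2\cosh(\pi y/2)}\,dy=\frac1{\cosh u}.$$
The bounded solution is unique, so the two agree. Taking $u=0$ gives $\int\kappa=1$, and the same identity gives $E(1+W^2)=1/\ell$.

By homogeneity and the symmetry of $W$, we have $h(a,b)=\ell E[a^{(1+iW)/2}b^{(1-iW)/2}]$. Substitution in (2.1) and Fubini's theorem prove the first formula. The Gaussian pair in (2.3) has $\varphi(y)=\exp(-s(1+y^2))$, which proves the second. ∎

Put $R=W^2/EW^2$ and $V=\ell(1+W^2)$. Then
$$ER=EV=1,\qquad 1-V=\alpha(1-R),\qquad \Gamma(cx)=\ell\{1-E\exp(-xV/2)\}. \tag{3}$$

**Lemma 4.** *Let $\psi$ be a real characteristic function and $\mu=E\{1-\psi(W)\}$. For every convex $\Phi:\mathbb R\to\mathbb R$,*
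$$E\Phi(1-\psi(W))\le E\Phi(\mu R).$$

**Proof of Lemma 4:** The function $1-\psi(y)$ is a mixture of the functions $2\sin^2(ay)$. If $\mu>0$, then $(1-\psi(y))/\mu$ is therefore an average of the functions $\sin^2(ay)/E\sin^2(aW)$ with $a>0$. The case $\mu=0$ is trivial. By Jensen's inequality, it suffices to prove, for all $a>0$ and all convex $\Phi$, that
$$E\Phi\Big(\frac{\sin^2(aW)}{E\sin^2(aW)}\Big)\le E\Phi(R). \tag{4}$$

Let $P=\pi/a$, and let $\tilde W$ be the distance from $W$ to $P\mathbb Z$. Then $\sin^2(aW)=\sin^2(a\tilde W)$. The density of $\tilde W$ on $(0,P/2)$ is $2\tilde\kappa$, where $\tilde\kappa(y)=\sum_{n\in\mathbb Z}\kappa(y+nP)$. We claim that on this interval
$$\tilde\kappa\ge\kappa,\qquad-\tilde\kappa'\le-\kappa'. \tag{5}$$

The first inequality is clear. For the second, the product formula $\cosh(\pi y/2)=\prod_{k\ge1}\{1+y^2/(2k-1)^2\}$ gives
$$\kappa(y)=\kappa(0)E\exp(-\Theta y^2),\qquad\Theta=\xi_0+\sum_{k\ge1}\frac{\xi_k}{(2k-1)^2},$$
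where the $\xi_k$ are independent standard exponentials. Thus $\kappa$ is a mixture of the $\mathcal N(0,t)$ densities $\phi_t$.

Consider Brownian motion started at $y\in(0,P/2)$. The density of its first hitting time of $0$ is $t\mapsto-\phi_t'(y)$. On the event that it hits $0$ before $P/2$, the corresponding subdensity is $t\mapsto-\sum_n\phi_t'(y+nP)$; see [19, Section 2.8]. The latter is at most the former. Integrating over the mixture proves (5), where the interchange is justified by $\sum_n|\kappa'(y+nP)|<\infty$.

Let $\tau:[0,\infty)\to[0,P/2)$ be the increasing map for which $\tau(|W|)$ has the law of $\tilde W$. Then $\tau(0)=0$ and $\tilde\kappa(\tau)\tau'=\kappa$, and $\tau(y)\le y$ by (5). The function $1/\kappa$ is increasing and convex on $[0,\infty)$, so (5) gives
$$-\frac{\tilde\kappa'(\tau)}{\tilde\kappa(\tau)^2}\le-\frac{\kappa'(\tau)}{\kappa(\tau)^2}\le-\frac{\kappa'(y)}{\kappa(y)^2}.$$
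Consequently,
$$\frac{\tau''(y)}{\tau'(y)}=\kappa(y)\Big\{\frac{\kappa'(y)}{\kappa(y)^2}-\frac{\tilde\kappa'(\tau)}{\tilde\kappa(\tau)^2}\Big\}\le0 .$$
So $\sin(a\tau(y))$ is increasing, concave and zero at the origin. In particular, $\sin(a\tau(y))/y$ is nonincreasing.

We finish with the crossing argument of [20]. Let $r_1(y)=\sin^2(a\tau(y))/E\sin^2(aW)$ and $r_2(y)=y^2/EW^2$. Both have mean one at $y=|W|$, and $r_1/r_2$ is nonincreasing. Hence there is $y_0>0$ such that $r_1\ge r_2$ before $y_0$ and $r_1\le r_2$ after it. Since $r_1$ is increasing,
$$\Phi(r_2)-\Phi(r_1)\ge\Phi'_+(r_1)(r_2-r_1)\ge\Phi'_+(r_1(y_0))(r_2-r_1).$$
Taking expectations proves (4). ∎

In Lemmas 5–7, $(G,Q)$ is any pair with $\mathrm{JS}(G,Q)=Z(x)$, where $0<x<\infty$.

**Lemma 5.** $E|\varphi(W)|^2\le\exp(-x)$.

**Proof of Lemma 5:** We use the following theorem of Pichler [13, Theorem 4.4], whose proof is computer-assisted and formalized in Lean.

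*Let $Y$ be a uniform bit, and let $X_1,X_2$ be binary and independent given $Y$. At prescribed values of $I(Y;X_1)$ and $I(Y;X_2)$, the information $I(X_1;X_2)$ is maximized by two Z-channels in opposite orientation.*

Here opposite orientation means that $X_1$ is one-sided and $X_2$ is one-sided after the classes are exchanged.

The pair $(G\otimes Q,\,Q\otimes G)$ has transform $|\varphi|^2$, and both of its factors have score $Z(x)$. By (1) and Lemma 1(b), we can replace the factors in turn by binary ones with the same scores, without increasing the joint divergence. By the quoted theorem, we can then replace them by opposite Z-channels with parameter $x$, again without increasing it. Their transforms are $\exp(-x(1\pm iy)/2)$, with product $\exp(-x)$. By (2),
$$\ell\{1-E|\varphi(W)|^2\}\ge\ell\{1-\exp(-x)\}.\qquad∎$$

**Lemma 6.** $\beta^2\le B(x):=(1+\alpha x)\exp(-x)$.

**Proof of Lemma 6:** Let $f_1(u)=f(\sqrt u)$ on $[0,1]$. Then $f_1'=A/2$, where
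$$A(u)=\frac{\operatorname{artanh}\sqrt u}{\sqrt u}=\sum_{k\ge0}\frac{u^k}{2k+1}.$$
At $z=1/\cosh\lambda$, the derivative of $z\mapsto f_1(1-z^2)$ is $-\lambda/\sinh\lambda$. This decreases as $z$ increases, so the function is concave. Jensen's inequality with $z=\sqrt{1-T^2}$ gives the standard bound $Z(x)\le f_1(1-\beta^2)$. As $f_1$ is strictly increasing, it remains to prove that
$$f_1(1-B(x))\le Z(x). \tag{6}$$

*Case $0<x\le2$.* Both sides of (6) vanish at $0$. Comparing derivatives, it is enough to show that
$$(\ell+\alpha x)A(1-B(x))\le\log(1+\exp x). \tag{7}$$
Let $\Pi(v)=1+v/3+v^2/30$ and $\delta=\sqrt{1-\exp(-v)}$. For $v>0$,
$$2\delta\exp(v)\frac{d}{dv}(\delta\Pi-\operatorname{artanh}\delta)=\Pi+2(\exp v-1)\Pi'-\exp v=\sum_{k\ge3}\frac{(2k-5)v^k}{15\,k!}\ge0 .$$
Hence $A(1-\exp(-v))\le\Pi(v)$.

Take $v=-\log B(x)=x-\log(1+\alpha x)\le\ell x+\alpha^2x^2/2$. Using $\ell<0.6932$ and $\alpha<0.3069$, and rounding coefficients upward, we get
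$$\begin{aligned}
v&\le0.6932x+0.0471x^2,\\
\Pi(v)&\le1+0.2311x+0.0318x^2+0.0022x^3+0.0001x^4,\\
(\ell+\alpha x)\Pi(v)&\le\ell+0.4672x+0.093x^2+0.0113x^3+0.0008x^4+0.00004x^5 .
\end{aligned}$$
On the other hand, $\tanh t\ge t-t^3/3$ for $t\ge0$ gives
$$\log(1+\exp x)=\ell+\frac x2+\log\cosh\frac x2\ge\ell+\frac x2+\frac{x^2}8-\frac{x^4}{192}.$$
The right side of (7) minus the left side is therefore at least
$$x^2\big(0.0328/x+0.032-0.0113x-0.0061x^2-0.00004x^3\big).$$
The bracket is decreasing and equals $0.00108$ at $x=2$. This proves (7).

*Case $x\ge2$.* We have
$$A(u)+\tfrac12\log(1-u)=1-\sum_{k\ge1}\frac{u^k}{2k(2k+1)}\ge\ell .$$
Thus $A(1-z)\ge\frac12\log(4/z)$. Writing $B=B(x)$,
$$\ell-f_1(1-B)=\frac12\int_0^BA(1-z)\,dz\ge\frac B4\Big(1+\log\frac4B\Big).$$
With $q=\exp(-x)$, the inequality $(1+q)\log(1+q)\le q+q^2/2$ gives $\ell-Z(x)\le\frac q4(2x+2+q)$. Since $q<0.14$, (6) follows from
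$$(1+\alpha x)\{x+1+\log4-\log(1+\alpha x)\}\ge2x+2.14 .$$
At $x=2$ the left side exceeds $6.3$. For $x\ge2$ the expression in braces exceeds $3.9$, so the derivative of the left side exceeds $3.9\alpha+\ell+2\alpha>2$. This completes the proof. ∎

**Lemma 7.** *For every $r>0$, $\;E|\varphi(W)|^r\le E\exp(-rxV/2)$.*

**Proof of Lemma 7:** Put $q=\exp(-x)$ and $m=E|\varphi(W)|^2$. By Lemma 5, $m\le q$, and by Jensen's inequality, $q^{r/2}\le E\exp(-rxV/2)$. This settles the case $r\le2$, where $E|\varphi(W)|^r\le m^{r/2}$. It also settles the case $\beta^2\le q$, since $|\varphi|\le\beta$.

Now let $r>2$ and $\beta^2>q$. The function $\Phi(z)=\max(z,0)^{r/2}$ is convex and nondecreasing. Apply Lemma 4 to the real characteristic function $|\varphi|^2/\beta^2$ and the convex function $z\mapsto\Phi(\beta^2-\beta^2z)$. Together with $m\le q$ and $R\ge0$, this gives
$$E|\varphi(W)|^r\le E\Phi\big(\beta^2-(\beta^2-m)R\big)\le E\Phi\big(q+(\beta^2-q)(1-R)\big).$$

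The function $t\mapsto E\Phi(q+t(1-R))$ is convex on $[0,\infty)$ and, by Jensen's inequality, smallest at $t=0$. It is therefore nondecreasing. Lemma 6 gives $\beta^2-q\le q\alpha x$, so by (3),
$$E|\varphi(W)|^r\le E\Phi\big(q\{1+x(1-V)\}\big)\le E\Phi(\exp(-xV)).$$
The last step uses $1+z\le\exp z$, and the final expression equals $E\exp(-rxV/2)$. ∎

**Proof of Theorem 3.2:** Covariates with score $0$ can be discarded, and if some score is $\ell$, then $e(S)=\ell$. So let $S$ be nonempty with $0<\zeta_j<\infty$ for all $j\in S$, and put $x=\zeta(S)$. By (2), Hölder's inequality and Lemma 7,
$$1-\frac{e(S)}\ell=E\prod_{j\in S}\varphi_j(W)\le\prod_{j\in S}\Big(E|\varphi_j(W)|^{x/\zeta_j}\Big)^{\zeta_j/x}\le E\exp(-xV/2).$$
By (3), $e(S)\ge\Gamma(cx)$. The second inequality of the theorem follows from $c\zeta_j\ge e_j$.

For sharpness, let $S$ consist of $d$ symmetric covariates with $T=\pm\delta_d$, where $d\,f(\delta_d)\to s$. Then $d\delta_d^2\to2s$, and the joint transform satisfies
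$$\big\{\sqrt{1-\delta_d^2}\,\cos(y\operatorname{artanh}\delta_d)\big\}^d\to\exp(-s(1+y^2)).$$
Dominated convergence in (2) gives
$$e(S)\to\Gamma(s). \tag{8}$$
Choosing $f(\delta_d)=Z(x/d)$ makes $\zeta(S)=x$ and $s=cx$. ∎

**Proof of Theorem 3.4:** Let $S$ attain $e_d^*$. Since $Z^{-1}$ is increasing and nonnegative, $\zeta(S_d)\ge\zeta(S)$. By Theorem 3.1, $\zeta(S)\ge Z^{-1}(e_d^*)$. Theorem 3.2 and the definition of $\rho$ now give both inequalities.

For sharpness, let $x=Z^{-1}(v)$. Take $d$ one-sided covariates with parameter $x/d$ and $d$ symmetric covariates with score $Z(x/d+1/d^2)$. JS-SIS selects the symmetric ones, so $e(S_d)\to\Gamma(cx)$ by (8). By Theorem 3.1, $Z(x)\le e_d^*\le Z(x+1/d)$, so $e_d^*\to v$. ∎

**Proof of Theorem 3.5:** Let $\theta=\min_{j\in A_d}w_j\ge0$. Then $e_j\ge\theta\log L_j$ inside $A_d$ and $e_j\le\theta\log L_j$ outside it. Hence
$$\sum_{j\in A_d}e_j-\sum_{j\in S}e_j\ge\theta\Big(\sum_{j\in A_d\setminus S}\log L_j-\sum_{j\in S\setminus A_d}\log L_j\Big)\ge0 .$$
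By (1) and induction, $e(S)\le\sum_{j\in S}e_j$. Theorem 3.2 therefore gives $e(A_d)\ge\Gamma(e(S))$. Since $\Gamma$ is concave with $\Gamma(0)=0$, and $e(S)\le\ell$, we have $\Gamma(e(S))\ge\rho_Ae(S)$.

For sharpness, take $d\ge2$ symmetric binary covariates with score $\ell/d+1/d^2$. Add one covariate with $2^d$ categories whose two class-conditional distributions have disjoint supports, and let $S$ consist of this covariate. Its adjusted score is $1/d$, so $A_d$ consists of the binary covariates. The two tables have the same size and $e(S)=\ell$, while $e(A_d)\to\Gamma(\ell)$ by (8). ∎

One more lemma is needed for Theorem 3.6.

**Lemma 8.** *The function $U(u)=\{Z(\sum_{j=1}^dZ^{-1}(u_j^2))\}^{1/2}$ on $[0,\sqrt\ell]^d$ is nondecreasing in each coordinate and $1$-Lipschitz in the Euclidean norm.*

**Proof of Lemma 8:** Monotonicity and continuity are clear. At an interior point, put $x_j=Z^{-1}(u_j^2)$ and $x=\sum_jx_j$. Then
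$$|\nabla U|^2=\frac{Z'(x)^2}{Z(x)}\sum_j\frac{Z(x_j)}{Z'(x_j)^2}.$$
This is at most $1$ if $Z(x)/\{xZ'(x)^2\}$ is nondecreasing. With $v=\exp x$,
$$\gamma(x):=-\frac{Z''(x)}{Z'(x)}=1-\frac v{(1+v)\log(1+v)}$$
is positive and increasing. So $Z'(\theta x)/Z'(x)=\exp\int_{\theta x}^x\gamma$ is nondecreasing in $x$ for each $\theta\in[0,1]$. Integrating over $\theta$ shows that $Z(x)/\{xZ'(x)\}$ is nondecreasing. The same holds for $1/Z'(x)$, and hence for the product. ∎

**Proof of Theorem 3.6:** For the empirical distribution $\hat G$ of $n$ observations on at most $L$ categories, the method of types gives
$$\Pr\{D_{\rm KL}(\hat G\,\|\,G)>t\}\le(n+1)^L\exp(-nt);$$
see [21, Theorem 11.2.1]. Also,
$$\mathrm{JS}(\hat G,G)=\tfrac12D_{\rm KL}(\hat G\,\|\,G)-D_{\rm KL}\big(\tfrac12(\hat G+G)\,\|\,G\big)\le\tfrac12D_{\rm KL}(\hat G\,\|\,G),$$
and $\sqrt{\mathrm{JS}}$ is a metric [22]. By a union bound over the $2p$ empirical distributions, with probability at least $1-\eta$,
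$$\max_j\big|\sqrt{\hat e_j}-\sqrt{e_j}\big|\le\varepsilon .$$

Work on this event. Since $e(S)$ is nondecreasing in $S$, some set $S$ of size exactly $d$ attains $e_d^*$. List $S=\{j_1,\dots,j_d\}$ and $\hat S_d=\{k_1,\dots,k_d\}$ in decreasing order of estimated score. Then $\hat e_{j_i}\le\hat e_{k_i}$, so $\sqrt{e_{j_i}}\le\sqrt{e_{k_i}}+2\varepsilon$ for every $i$. Theorem 3.1, Lemma 8 and Theorem 3.2 give, in this order,
$$\sqrt{e_d^*}\le\sqrt{Z(\zeta(S))}\le\sqrt{Z(\zeta(\hat S_d))}+2\varepsilon\sqrt d\le\sqrt{e(\hat S_d)/\rho}+2\varepsilon\sqrt d .$$
Rearranging proves the theorem. ∎
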